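\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\bN}{\mathsf b}
\newcommand{\GN}{\mathsf\Gamma}
\newcommand{\X}{\mathsf X}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Implicit Manifold-valued Diffusions Converge\\ Although Their Drift Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit manifold-valued diffusion (IMD) is a stochastic differential equation in ambient space whose drift and covariance are read off the graph Laplacian of a point cloud. With $N$ samples from a $d$-dimensional manifold and bandwidth $\epsilon$, the drift has an error of order $(N\epsilon^{d+2})^{-1/2}$, which diverges on the sparse graphs used in practice. We prove that for $d\ge2$ the IMD and its Euler--Maruyama scheme with step $h$ nevertheless follow the manifold diffusion driven by the same noise. Up to a power of $\log N$, the pathwise error is at most
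$(\epsilon+\sqrt h)(1+(N\epsilon^{d+2})^{-1/2})$.
Thus polylogarithmically many neighbours suffice, and the rate $N^{-1/(d+4)}$ given by pointwise consistency improves to $N^{-1/(d+2)}$. The condition $d\geq2$ is necessary: on a curve, the IMD can freeze at its starting point. Since IMDs are not reversible, the proof cannot use Dirichlet forms. We construct approximately harmonic coordinates near the manifold by a diagrammatic expansion of logarithmic order.
\end{abstract}

\section{Introduction}

Langevin samplers and many generative models run a stochastic differential equation (SDE). When the data lie on a $d$-dimensional manifold $\M\subset\R^n$, the basic example is
\[
 dY_t=b(Y_t)\,dt+\Pi(Y_t)\,dB_t ,
\]
where $\Pi$ projects onto the tangent space and $b$ contains the mean curvature term that keeps $Y$ on $\M$. Neither coefficient is known if $\M$ is observed only through $N$ samples. Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai \cite{KGVG} proposed to estimate $b$ by applying a graph Laplacian to the coordinate functions, and $\Pi$ by its carr\'e-du-champ (CDC). They call the resulting ambient process an Implicit Manifold-valued Diffusion (IMD). Unlike a random walk on the graph, it produces points that are not in the data set.

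Their simulations work well with about $4\log N$ neighbours per point. This is surprising. At bandwidth $\epsilon$ the estimated drift fluctuates by $(N\epsilon^{d+2})^{-1/2}$, which for such graphs is nearly $N^{1/d}$. The noise in the drift is then far larger than the drift itself.

Theorem 2 of \cite{KGVG} asserts convergence in law, and the argument given is Mosco convergence of the graph Dirichlet forms. That argument concerns the reversible jump process generated by the graph Laplacian. The passage to the SDE uses a lifting formula for second-order differential operators, which does not apply to a graph Laplacian. The SDE shares only two local moments with the jump process. It leaves the manifold and is in general not reversible. Whether it converges on sparse graphs is therefore a question about a non-reversible diffusion in a random environment. We answer it as follows.

\begin{itemize}
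\item \textbf{Convergence at polylogarithmic degree.} For $d\ge2$ the IMD converges to the manifold diffusion on graphs whose degree is a power of $\log N$ (Theorem~\ref{thm:main}), although its drift diverges (Proposition~\ref{prop:div}).
\item \textbf{A pathwise rate for the numerical scheme.} The convergence is strong and includes the Euler--Maruyama scheme. The drift error enters the path error only after multiplication by $\epsilon+\sqrt h$.
\item \textbf{The critical dimension.} For $d=1$ the conclusion is false, even at polynomial degree (Theorem~\ref{thm:trap}).
\end{itemize}

\section{Related Works}

\paragraph{Pointwise consistency} Graph Laplacians converge pointwise when $N\epsilon^{d+2}\gg\log N$, with fluctuations of order $(N\epsilon^{d+2})^{-1/2}$ \cite{GK,HAL,Singer}. The continuum limits we know of for non-reversible operators on point clouds require this regime, that is, degree at least $N^{2/(d+2)}$. Examples are directed neighbourhood graphs \cite{GNT,HSJ} and PageRank \cite{YCO}.

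\paragraph{Reversible limits} Variational and homogenization methods give spectral convergence on much sparser graphs \cite{AV,GGHS}. They use the symmetry of the graph Laplacian, which is lost on passing to the SDE. Semigroup approximation by graph transition matrices is studied in \cite{CW}, and strong convergence of geometric Euler schemes on a known manifold in \cite{ZS}.

\paragraph{Random environments} In dimension one a random drift traps the particle \cite{Brox,Sinai}, and Theorem~\ref{thm:trap} uses this mechanism. Formal expansions identify two as the critical dimension \cite{DL,Fisher}. For $d\ge3$, invariance principles under small symmetric disorder were proved by renormalization \cite{Baur,BK,SZ}. These theorems allow disorder of a fixed small size, whereas ours is logarithmically small. They concern elliptic motion in flat space, with an exactly stationary and symmetric environment. An IMD has none of these properties, and we also treat $d=2$.

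\paragraph{Techniques} Removing a drift by a change of coordinates goes back to \cite{PSV,Zvonkin}. High-order expansions with separate treatment of self-energy insertions appear in \cite{ESY}, and the improved decay of irreducible terms in \cite{Bourgain}. Power counting with a minimal spanning tree is standard in renormalization theory \cite{Riv}. We combine these ideas in Proposition~\ref{prop:chain}, which requires only approximate reflection symmetry and so applies on curved spaces.

\section{Background on implicit manifold-valued diffusions}

\subsection{The target diffusion}

Let $\M\subset\R^n$ be a smooth compact $d$-dimensional submanifold without boundary. Let $\mu=\rho\,\mathrm{vol}$ be a probability measure on $\M$ with smooth positive density. Write $\Pi(x)$ for the orthogonal projector onto $T_x\M$, and put
\[
 H=\Delta_\M\,\mathrm{id},\qquad b=\tfrac12H+\nabla_\M\log\rho .
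\]
Fix a bounded Lipschitz field $F:\R^n\to\R^n$ and a Brownian motion $B$ in $\R^n$. The solution of
\begin{equation}\label{eq:Y}
 dY_t=(b+\Pi F)(Y_t)\,dt+\Pi(Y_t)\,dB_t
\end{equation}
stays on $\M$ and has generator $L=\frac12\Delta_\M+(\nabla_\M\log\rho+\Pi F)\cdot\nabla_\M$ \cite{Hsu}. For uniform samples, $F=0$ gives Brownian motion, and $F=-\frac12\nabla U$ gives Langevin dynamics with equilibrium density proportional to $e^{-U}$.

\subsection{The data-driven process}

Let $x_1,\dots,x_N$ be independent with law $\mu$. Fix a Lipschitz function $\eta:[0,\infty)\to[0,\infty)$, supported in $[0,1]$, with $\eta(0)>0$. Put
\[
 P_{ij}=\frac{\eta(|x_i-x_j|/\epsilon)}{\sum_l\eta(|x_i-x_l|/\epsilon)},\qquad
 c_\eta=\frac{d\int_{\R^d}\eta(|v|)\,dv}{\int_{\R^d}|v|^2\eta(|v|)\,dv}.
\]
Applied to the coordinate functions, the graph Laplacian $c_\eta\epsilon^{-2}(P-I)$ and its CDC give
\[
 \bN_i=\frac{c_\eta}{\epsilon^2}\sum_jP_{ij}(x_j-x_i),\qquad
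 \GN_i=\frac{c_\eta}{\epsilon^2}\sum_jP_{ij}(x_j-x_i)^{\otimes2}.
\]
In \cite{KGVG} these are extended to $\R^n$ by looking up the nearest sample, or by a Gaussian-weighted average over nearby samples. We use Gaussian weights of width $\tau\in[N^{-1/d},\epsilon]$:
\[
 \bN=\sum_iw_i\bN_i,\qquad \GN=\sum_iw_i\GN_i,\qquad
 w_i(x)=\frac{e^{-|x-x_i|^2/2\tau^2}}{\sum_le^{-|x-x_l|^2/2\tau^2}} .
\]
The choice $\tau=N^{-1/d}$ is a soft nearest-neighbour lookup. The IMD is the solution of
\begin{equation}\label{eq:SDE}
 d\X_t=(\bN+\GN F)(\X_t)\,dt+\GN^{1/2}(\X_t)\,dB_t .
\end{equation}
This equation is well posed, because a nonnegative matrix field with bounded second derivatives has a Lipschitz square root \cite[Theorem 5.2.3]{SV}. Its Euler--Maruyama scheme with step $h>0$ is
\begin{equation}\label{eq:EM}
 \X_{(j+1)h}=\X_{jh}+h(\bN+\GN F)(\X_{jh})+\GN^{1/2}(\X_{jh})(B_{(j+1)h}-B_{jh}),
\end{equation}
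interpolated linearly. By ``$h=0$'' we mean \eqref{eq:SDE}.

\section{Convergence without a consistent drift}

We first check that the lookup does not remove the fluctuations of the drift.

\begin{proposition}\label{prop:div}
Let $d\ge2$ and $\tau=\epsilon$. Suppose that $N\epsilon^{d+2}\to0$ and that $N\epsilon^d\ge(\log N)^{C}$ for a large enough $C$. For every $x\in\M$, the vector $\sqrt{N\epsilon^{d+2}}\,\bN(x)$ converges in law to a centred Gaussian vector with nonzero covariance. In particular $|\bN(x)|\to\infty$ in probability.
\end{proposition}
\begin{proof} See Appendix~\ref{app:coef}. \end{proof}

The bounds uniform in $N$ that are assumed in \cite[Theorem 3]{KGVG} therefore fail in this regime. Some relation between $h$ and $N$ is also necessary: if $h^2\gg N\epsilon^{d+2}$, the first step of \eqref{eq:EM} already diverges. Our main result shows that the following quantity controls the error:
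\begin{equation}\label{eq:r}
 r=(\epsilon+\sqrt h)\Bigl(1+\frac1{\sqrt{N\epsilon^{d+2}}}\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $T>0$. There is a constant $C=C(\M,\rho,\eta,F,T)$ with the following property. Let $N\ge C$, $N^{-1/d}\le\tau\le\epsilon\le1$ and $0\le h\le1$. With probability at least $1-N^{-10}$ over the sample, for every starting point $\X_0=Y_0\in\M$,
\[
 \E_B\Bigl[1\wedge\sup_{t\le T}|\X_t-Y_t|\Bigr]\le(\log N)^C\,r .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}, which uses Appendices~\ref{app:chain} and~\ref{app:coef}. \end{proof}

The Borel--Cantelli lemma gives the following consequence.

\begin{corollary}
For $d\geq 2$ there is a constant $C$ such that, if
\[
 N\epsilon^d\ge(\log N)^C,\qquad \epsilon\le(\log N)^{-C},\qquad h\le(\log N)^{-C}\min(1,N\epsilon^{d+2}),
\]
then for almost every sequence of samples, $\X$ converges in law to $Y$ in $C([0,T],\R^n)$.
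\end{corollary}

\begin{remark}
Inserting the pointwise errors into Gronwall's inequality gives the bound $\epsilon+\sqrt h+(N\epsilon^{d+2})^{-1/2}$, up to logarithms. Its minimum is $N^{-1/(d+4)}$. For $h\le\epsilon^2$, Theorem~\ref{thm:main} gives $\epsilon+(N\epsilon^d)^{-1/2}$, which is the error bound for $\GN^{1/2}$ alone. Its minimum is $N^{-1/(d+2)}$. It is attained at $\epsilon=N^{-1/(d+2)}$, the bandwidth at which the drift ceases to be consistent.
\end{remark}

\begin{remark}
The proof expands corrected coordinates in powers of the sampling noise. In units of the graph scale, consecutive factors of noise are joined by the gradient of a Green function, of size $|y|^{1-d}$. Its square is integrable at infinity, up to a logarithm, exactly when $d\ge2$. The remaining divergent terms have the form of an average drift. They cancel because the sample is almost symmetric in law under reflection about any point of $\M$. The coefficients also depend on the displacement from $\M$, and we treat that dependence by analytic continuation.
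\end{remark}

\section{Trapping on curves}

In dimension one the fluctuations of the drift add up to a random potential with high barriers.

\begin{theorem}\label{thm:trap}
Let $\M\subset\R^2$ be a smooth closed curve of length one that contains a straight segment centred at $x_0$. Take $\mu$ uniform, $\eta(s)=(1-s)_+$, $\tau=\epsilon$, $F=0$ and $h=0$. Suppose that $(\log N)^{10}\le N\epsilon\le N^{1/20}$. Then for every $T$ the IMD started at $x_0$ satisfies
\[
 \sup_{t\le T}|\X_t-x_0|\to0
\]
in probability, jointly over the sample and the noise.
\end{theorem}
\begin{proof} See Appendix~\ref{app:trap}. \end{proof}

For $N\epsilon=N^{1/20}$ we have $r\asymp N^{-1/40}$, so Theorem~\ref{thm:main} is false for $d=1$.

\section{Discussion}

IMDs converge on sparse graphs because the trajectory averages the error in its drift. This averaging succeeds in every dimension $d\ge2$ and can fail on curves.

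\paragraph{What is not covered} We have not optimized the power of $\log N$, and the proof does not reach the degree $4\log N$ used in \cite{KGVG}. It needs a Lipschitz kernel and a smooth lookup, so the indicator kernel and the hard nearest-neighbour rule are excluded. The time horizon is finite and $\M$ has no boundary.

\paragraph{Sharpness} We do not prove a lower bound matching \eqref{eq:r}. Heuristically, for $h\gg\epsilon^2$ each step meets a fresh drift error and gains an extra variance $h^2/(N\epsilon^{d+2})$. This suggests that the condition $h\ll N\epsilon^{d+2}$ is necessary. Proposition~\ref{prop:div} proves only a weaker restriction.

\appendix

\section{A Moment Bound for Chains of Random Kernels}\label{app:chain}

\subsection{Setup}

In this appendix $d\ge2$, $0<\ell\le1/10$ and $\Lambda\ge\log(1/\ell)$. Constants $C$ depend only on $d$. Let $\PP$ be a homogeneous Poisson process on $\T=\R^d/\ell^{-1}\mathbb Z^d$. For $o,y,z\in\T$ put
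\[
 \jb{y,z}=1+|y-z|,\qquad g_s(y,z)=\jb{y,z}^{-s},\qquad \omega_o(y,z)=\ell(\jb{o,y}+\jb{y,z}).
\]
Note that $\ell\jb{y,z}\le C$. We use the elementary estimates
\begin{equation}\label{eq:conv}
 \int g_d\le C\Lambda,\quad \int g_{d-1}\le\frac C\ell,\quad
 g_s*g_d\le C\Lambda g_s\ \ (0\le s\le d),\quad g_{d-1}*g_{d-1}\le C\Lambda g_{d-2}.
\end{equation}

A \emph{kernel} is a measurable family $K(y,dz)$ of complex measures on $\T$. Put
\[
 [K](y,z)=\sup_{y'\in B(y,1)}|K|(y',B(z,1)),
\]
so that $[KK']\le C[K]*[K']$. Let $s_o(y)=2o-y$ and $K^o(y,A)=K(s_oy,s_oA)$. For $j\in\{0,1\}$, let $\|K\|_j$ be the least constant $A$ such that
\[
 [K]\le Ag_{d-j},\qquad [K^o-(-1)^jK]\le A\,\omega_og_{d-j}\quad\text{for all }o .
\]
For $j=1$ we also require that $K$ have a density which is $C^1$ in $y$, with $\|\partial_{y_i}K\|_0\le A$ for each $i$. Then
\begin{equation}\label{eq:alg}
 \|KK'\|_j\le C\Lambda\|K\|_j\|K'\|_0 .
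\end{equation}
To see this, write $(KK')^o\mp KK'=(K^o\mp K)(K')^o\pm K((K')^o-K')$. Then use \eqref{eq:conv}, the identity $\omega_og_s=\ell\jb{o,y}g_s+\ell g_{s-1}$, and $\jb{o,w}\le\jb{o,y}+\jb{y,w}$.

\begin{definition}
A random kernel $V=V[\PP]$ is a \emph{vertex} of size $\sigma$ and parity $j\in\{0,1\}$ if the following hold.
\begin{enumerate}
\item The measure $V(y,\cdot)$ is supported in $B(y,\Lambda)$, depends only on $\PP\cap B(y,\Lambda)$, and always has total variation at most $\sigma$.
\item With $V^{(o)}=(V[s_o\PP])^o$, for all $o$ and $y$,
\[
 \E\sup_{y'\in B(y,1)}\bigl\|(V^{(o)}-(-1)^jV)(y',\cdot)\bigr\|_{\rm TV}\le\sigma\ell\jb{o,y}.
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:chain}
Let $q,m$ be positive integers with $2qm\le\Lambda$. Let $V_1,\dots,V_m$ be vertices of size $\sigma$ and parities $j_1,\dots,j_m$, with $j_m=1$. Let $K_0,\dots,K_{m-1}$ be deterministic kernels with $[K_0]\le g_{d-1}$ and $\|K_i\|_{j_i}\le1$ for $i\ge1$. Then for every $y$,
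\[
 \bigl\|K_0V_1K_1\cdots K_{m-1}V_m\one(y)\bigr\|_{L^{2q}}\le(\Lambda^C\sigma)^m .
\]
\end{proposition}

\subsection{A Spanning Tree Inequality}

\begin{lemma}\label{lem:tree}
Let $\mathcal E$ be a multigraph on $J$ nodes placed at $z_1,\dots,z_J\in\T$, and let $\vartheta\in\{0,1\}$. Suppose that every partition of the nodes into $\kappa\ge2$ classes is crossed by at least $2(\kappa-1)+\vartheta$ edges. With $R=\max_{i,j}\jb{z_i,z_j}$,
\[
 \prod_{e\in\mathcal E}g_{d-1}(e)\le(J/R)^\vartheta\sum_{\mathcal T}\prod_{e\in\mathcal T}g_d(e),
\]
where $\mathcal T$ ranges over the at most $J^J$ trees on the nodes.
\end{lemma}
\begin{proof}
Assume $J\ge2$, and let $\mathcal T$ be a minimal spanning tree of the complete graph for the lengths $\jb e$. Suppose that exactly $\kappa-1\ge1$ of its edges are longer than $s$. Deleting them leaves $\kappa$ classes. By minimality, any two nodes in different classes have $\jb{z_i,z_j}>s$. So at least $2(\kappa-1)+\vartheta$ edges of $\mathcal E$ are longer than $s$. Integrating these counts against $ds/s$ over $(1,\infty)$ gives
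\[
 \prod_{\mathcal E}\jb e\ge\bigl(\max_{\mathcal T}\jb e\bigr)^\vartheta\prod_{\mathcal T}\jb e^2 .
\]
Now use $\max_{\mathcal T}\jb e\ge R/J$, $d-1\ge1$ and $2(d-1)\ge d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}

\paragraph{Proof Outline} We expand the moment in cumulants. A stretch of a chain that is linked to no other vertex is absorbed into a neighbouring kernel, using parity. Once no such stretch is left, Lemma~\ref{lem:tree} applies.

\paragraph{Step 1: Diagrams}
Append the kernel $K_m(y,dz)=\ell^{d-1}dz$. It satisfies $K_m\one=\ell^{-1}$, and $\|K_m\|_1\le C$ because $\ell^{d-1}\le C\ell g_{d-2}$. We must bound the $2q$-th moment of $K_0V_1\cdots V_mK_m\one(y)$ by $\ell^{-2q}(\Lambda^C\sigma)^{2qm}$.

This moment is the expectation of a product of $2q$ chains, half of them conjugated. For a partition $\varpi$ of their $2qm$ vertices, let $M(\varpi)$ be the same expectation with independent copies of $\PP$ used in different blocks. With the M\"obius function of the partition lattice, define the \emph{diagram}
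\[
 A(\varpi)=\sum_{\varpi'\le\varpi}\operatorname{Mob}(\varpi',\varpi)M(\varpi').
\]
The moment equals $\sum_\varpi A(\varpi)$. The M\"obius function factorizes over the blocks of $\varpi$. On $l\le\Lambda$ vertices, the number of partitions and each $|\operatorname{Mob}|$ are at most $\Lambda^l$. It therefore suffices to bound one diagram.

Localize each vertex by writing $V_i=|B(0,1)|^{-1}\int\one_{B(z_i,1)}V_i\,dz_i$. The localized vertex depends only on $\PP\cap B(z_i,\Lambda+1)$. Suppose a block of $\varpi$ splits into two parts that depend on disjoint regions. Then each $M(\varpi')$ is unchanged when $\varpi'$ is refined along this splitting. The M\"obius sum vanishes, exactly as a mixed cumulant of independent variables does. Hence only positions for which each block has diameter at most $4\Lambda^2$ contribute.

For such positions we take absolute values. A vertex contributes $\sigma$. A kernel $K_i$ between two vertices contributes $\Lambda^C\|K_i\|_{j_i}g_{d-1}(z_i,z_{i+1})$. At a further cost of $\Lambda^C$ per vertex, we may give all vertices of a block the same position. The blocks then become the nodes of a multigraph whose edges are the kernels.

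\paragraph{Step 2: Closed intervals}
Call a nonempty set of consecutive vertices of one chain a \emph{closed interval} if it is a union of blocks. Let $I=\{i_0,\dots,i_1\}$ be a minimal one, and put $j=j_{i_1}$. The expectation and M\"obius sum over $I$ can be performed first. They replace $V_{i_0}K_{i_0}\cdots K_{i_1-1}V_{i_1}$ by a deterministic kernel $\Sigma$. We claim that
\begin{equation}\label{eq:Sigma}
 [\Sigma]\le A_Ig_{d+1},\qquad [\Sigma^o-(-1)^j\Sigma]\le A_I\,\omega_og_{d+1},
\end{equation}
where $A_I=(\Lambda^C\sigma)^{|I|}\prod_{i_0\le i<i_1}\|K_i\|_{j_i}$.

Partition the blocks of $I$ into $\kappa\ge2$ classes. By minimality no class is an interval, so each consists of at least two maximal runs of consecutive vertices. There are thus at least $2\kappa-1$ crossing edges, and Lemma~\ref{lem:tree} applies with $\vartheta=1$. When we estimate $[\Sigma](y,z)$, the first and last nodes lie within $\Lambda^C$ of $y$ and $z$. Hence $R\ge\Lambda^{-C}\jb{y,z}$. By \eqref{eq:conv}, each tree product integrates to at most $\Lambda^{C|I|}g_d(y,z)$: integrate out the side branches, and then the path between these two nodes. This proves the first bound.

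Since $s_o\PP$ has the law of $\PP$, the kernel $\Sigma^o$ is given by the same formula with factors $V_i^{(o)}$ and $K_i^o$. Replace these one at a time by $(-1)^{j_i}V_i$ and $(-1)^{j_i}K_i$. The signs multiply to $(-1)^j$. In each error term the vertices are still local, so Step 1 applies. The one difference factor contributes an extra $\Lambda^C\ell(\jb{o,y}+R)$. If this factor is a vertex, we bound it in expectation and the other vertices surely. Together with the factor $1/R$ from Lemma~\ref{lem:tree}, we obtain $A_I(\ell\jb{o,y}g_{d+1}+\ell g_d)$. This is the second bound.

\paragraph{Step 3: Removing a closed interval}
We show that
\begin{equation}\label{eq:remove}
 \|\Sigma K\|_0\le\Lambda^CA_I\|K\|_j,\qquad K=K_{i_1}.
\end{equation}
For $j=0$ this follows from \eqref{eq:alg} and \eqref{eq:Sigma}. For $j=1$, the fundamental theorem of calculus gives
\[
 \Sigma K=(\Sigma\one)K+\sum_{i=1}^d\Sigma_i\,\partial_iK,\qquad
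 \Sigma_i(y,\cdot)=\int\Sigma(y,dz)\,(z-y)_i\int_0^1\delta_{y+t(z-y)}\,dt .
\]
Here we use a shortest segment from $y$ to $z$, and average if there are several.

Since $\Sigma^y\one(y)=\Sigma\one(y)$, the choice $o=y$ in \eqref{eq:Sigma} gives the cancellation
\[
 2|\Sigma\one(y)|=|(\Sigma^y+\Sigma)\one(y)|\le C\Lambda A_I\ell .
\]
Moreover $\ell g_{d-1}\le\min(Cg_d,\omega_og_d)$. Hence $\|(\Sigma\one)K\|_0\le C\Lambda A_I\|K\|_1$.

The mass $|\Sigma_i|(y,B(w,1))$ is at most $C$ times the $|\Sigma|(y,\cdot)$-mass of those $z$ whose segment meets $B(w,1)$. At distance about $s\gtrsim\jb{y,w}$ from $y$, these $z$ are covered by $C(s/\jb{y,w})^{d-1}$ unit balls per unit shell. Summing over shells, the map $\Sigma\mapsto\Sigma_i$ turns a bound $g_{d+1}$ into $Cg_d$, and a bound $g_d$ into $C\Lambda g_{d-1}$. Also $(\Sigma_i)^o=-(\Sigma^o)_i$. So \eqref{eq:Sigma} gives $\|\Sigma_i\|_0\le C\Lambda A_I$, and \eqref{eq:alg} completes the proof of \eqref{eq:remove}.

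Now delete $I$ and replace $K_{i_0-1}$ by $K_{i_0-1}\Sigma K_{i_1}$. By \eqref{eq:alg}, the new kernel satisfies bounds of the same type as $K_{i_0-1}$. If $i_0=1$, only the bound by $g_{d-1}$ is needed, and it follows from \eqref{eq:conv}. The result is a diagram of the same form on the remaining vertices. The product of the kernel norms has been multiplied by at most $(\Lambda^C\sigma)^{|I|}$. Repeat until no closed interval is left.

\paragraph{Step 4: The remaining diagram}
Add the starting point $y$ as a node, joined to the first vertex of each chain. Partition the nodes into $\kappa$ classes. A class that does not contain $y$ is a union of blocks, so it is not an interval. It has at least two maximal runs, and each is entered by an edge from another class. Thus Lemma~\ref{lem:tree} applies with $\vartheta=0$. By \eqref{eq:conv}, integrating a tree product costs $C\Lambda$ per node. The last kernel of each chain, applied to $\one$, contributes its norm times $C/\ell$. Collecting the factors gives $|A(\varpi)|\le\ell^{-2q}(\Lambda^C\sigma)^{2qm}$. \qed

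\section{The Coefficients Near the Manifold}\label{app:coef}

\subsection{Setup}

Let $d\geq2$, and put
\[
 k=N\epsilon^d,\qquad \ell=\max(\epsilon,\sqrt h),\qquad \sigma=\frac{\ell}{\epsilon\sqrt k},\qquad \varrho=(\log N)^{-3}.
\]
Then $r\asymp\ell+\sigma$. We write $f\preceq g$ or $f=\tO(g)$ for $|f|\le(\log N)^Cg$. We may assume that $r\le(\log N)^{-C_0}$ for a large $C_0$, since Theorem~\ref{thm:main} is otherwise trivial. The exponents hidden in $\preceq$ do not depend on $C_0$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We replace the sample by a Poisson process of intensity $N\mu$. This process has exactly $N$ points with probability at least $c/\sqrt N$, so conclusions that hold w.o.p.\ transfer to the original sample.

Let $\pi$ be the nearest-point projection onto $\M$. Put $\nu(x)=x-\pi(x)$ and $\mathcal N=\{x:\dist(x,\M)\le\varrho\}$. At $x\in\mathcal N$, the symbols $b$, $H$, $\Pi$ and $\Pi^\perp=I-\Pi$ denote values at $\pi(x)$.

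\paragraph{Torus models} Near any point of $\M$ there is a parametrization $\varphi$ that maps Lebesgue measure to $\mu$. To obtain it, replace the first coordinate of any chart by the integral of the density in that coordinate. Regard its domain as a subset of $\R^d/\mathbb Z^d$, and take a small closed ball inside it. Set $\Phi=(\chi_1\varphi,\chi_2\iota)$. Here $\chi_1$ is a cutoff equal to one near the ball, $\chi_2\ge0$ is smooth and vanishes exactly on the ball, and $\iota$ embeds the torus in a unit sphere. Then $\Phi$ embeds $\R^d/\mathbb Z^d$ in some $\R^{n'}\supset\R^n$. Near the chosen point, its image and the push-forward of Lebesgue measure coincide with $\M$ and $\mu$.

Cover $\M$ by finitely many small balls $U\subset\R^n$, each having such a model that agrees with $(\M,\mu)$ on the doubled ball. Couple the Poisson samples so that they agree there too. In a model, write the samples as $\Phi(p_i)$. The points $p_i/\ell$ form a homogeneous Poisson process $\PP$ on $\T$. A point $x$ near the manifold has coordinates
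\[
 y=\theta(x)/\ell\in\T,\qquad \nu=\nu(x),\qquad\text{where }\theta=\Phi^{-1}\circ\pi .
\]

\subsection{Size and Symmetry of the Fluctuations}

\begin{lemma}\label{lem:coef}
In each model there are random fields $\xi(y,\nu)$ and $\zeta(y,\nu)$, holomorphic in $\nu\in\mathbb C^{n'}$ for $|\nu|<6\varrho$, with the following properties.
\begin{enumerate}
\item[(a)] They depend only on $\PP\cap B(y,C\log N)$, and always $|\xi|+|\zeta|\preceq\sigma$.
\item[(b)] W.o.p.\ they are $N^C$-Lipschitz in $y$, and for all $o,y,\nu$,
\[
 \bigl|\xi[s_o\PP](s_oy,\nu)+\xi(y,\nu)\bigr|+\bigl|\zeta[s_o\PP](s_oy,\nu)-\zeta(y,\nu)\bigr|\preceq\sigma\ell\jb{o,y}.
\]
\item[(c)] W.o.p., $\bN=b+\xi/\ell+\tO(\ell)$ and $\GN=\Pi+\zeta+\tO(\ell)$ on $\mathcal N\cap U$.
\end{enumerate}
Moreover, w.o.p.\ on $\mathcal N$,
\begin{equation}\label{eq:coef}
 \ell|\bN|+|\GN-\Pi|+|\GN^{1/2}-\Pi|+|\Pi^\perp\bN-\tfrac12H|\preceq r .
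\end{equation}
\end{lemma}

\begin{proof}
\emph{Node coefficients.} Put $v(p,p')=(\Phi(p')-\Phi(p))/\epsilon$ and
\[
 S(p)=(S_0,S_1,S_2)=\frac1k\sum_j\eta(|v|)\,(1,v,v^{\otimes2})\Big|_{v=v(p,p_j)},\qquad \bar S=\E S .
\]
Then $(\epsilon\bN_i,\GN_i)=\mathcal F(S(p_i))$, where $\mathcal F(S)=c_\eta(S_1,S_2)/S_0$. We have $\bar S_0\ge c$. The usual Taylor expansion in normal coordinates gives $\mathcal F(\bar S(p))=(\epsilon b+O(\epsilon^2),\Pi+O(\epsilon))$ at $\Phi(p)$. Bernstein's inequality and a union bound over a net give $\sup_p|S-\bar S|\le k^{-1/2}\log N$ w.o.p. Hence
\[
 (\hat\xi,\hat\zeta):=\mathcal F(S)-\mathcal F(\bar S)=\tO(k^{-1/2}).
\]

Let $p=\ell y$ and $\omega=\ell\jb{o,y}$. For $|p-p'|\le C\epsilon$, reflecting both points about $\ell o$ changes $v$ to $-v+O(\omega)$. Let $S'$ be $S$ computed from the reflected points, with the sign of $S_1$ reversed. Since $\eta$ is Lipschitz, the summands of $S'-S$ are $O(\omega/k)$. So $|\bar S'-\bar S|\le C\omega$. By Bernstein's inequality again, w.o.p.\ and uniformly in $o$ and $p$,
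\[
 |(S'-\bar S')-(S-\bar S)|\preceq k^{-1/2}\omega .
\]
The map $\mathcal F$ has bounded second derivatives in the relevant range. Therefore reflection changes $(\hat\xi,\hat\zeta)$ to $(-\hat\xi,\hat\zeta)+\tO(k^{-1/2}\omega)$.

\emph{Weights.} Let $\chi\geq0$ be a smooth cutoff, equal to one on $[0,1]$ and zero beyond $2$. Define weights with sum one by
\[
 \tilde w_i(y,\nu)\propto\chi\Bigl(\frac{|p_i-p|}{\tau\log N}\Bigr)e^{-\mathfrak q_i/2\tau^2},\qquad
 \mathfrak q_i=|\Phi(p_i)-\Phi(p)|^2-2\,\Pi^\perp\nu\cdot(\Phi(p_i)-\Phi(p)),
\]
where $\Pi^\perp$ is taken at $\Phi(p)$. The second term of $\mathfrak q_i$ is $O(|\nu||p_i-p|^2)$. It changes the exponent by $O(1/\log N)$. So the weights are holomorphic in $\nu$ and $\sum_i|\tilde w_i|\le2$. The function $\mathfrak q_i$ is smooth in $(p,p_i)$ and vanishes to second order on the diagonal. Reflection therefore changes it by $O(|p_i-p|^2(|p_i-p|+\omega))$, and changes the weights by $\tO(\omega)$ in $\ell^1$ norm.

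Call $y$ \emph{good} if some $p_i$ lies within $\tau(\log N)^{3/4}$ of $p$, and $|S-\bar S|\le k^{-1/2}\log N$ at all $p_i$ within $2\tau\log N$ of $p$. Since $N\tau^d\ge1$ and $d\ge2$, w.o.p.\ all points are good, for $\PP$ and for all its reflections. At good points set
\[
 \xi=\frac\ell\epsilon\sum_i\tilde w_i\,\hat\xi(p_i),\qquad \zeta=\sum_i\tilde w_i\,\hat\zeta(p_i),
\]
and elsewhere set both to zero. Properties (a) and (b) follow. For $x\in\mathcal N$ and every $i$,
\[
 |x-x_i|^2-|\nu|^2=|\pi(x)-x_i|^2(1+O(\varrho)).
\]
So w.o.p.\ the weights $w_i$ and $\tilde w_i$ differ by at most $e^{-c\log^2N}$ in total. This proves (c), and also the bounds on the first two terms of \eqref{eq:coef}.

\emph{Normal components.} Let $\mathrm{II}$ be the second fundamental form, extended by tangential projection. For a neighbour $x_j$ of $x_i$,
\[
 \Pi^\perp(x_i)(x_j-x_i)=\tfrac12\mathrm{II}(x_j-x_i,x_j-x_i)+O(\epsilon^3).
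\]
Hence $\Pi^\perp(x_i)\bN_i=\frac12\mathrm{II}:\GN_i+O(\epsilon)=\frac12H(x_i)+\tO(r)$. For the relevant $i$, moving the base point to $\pi(x)$ costs $\tO(\epsilon)(1+|\bN_i|)\preceq r$. This bounds the last term of \eqref{eq:coef}. In the same way $\Pi^\perp\GN\Pi^\perp=\tO(\epsilon^2)$, so $\GN^{1/2}\Pi^\perp=\tO(\epsilon)$. Finally $(\GN^{1/2}-I)\Pi=(\GN^{1/2}+I)^{-1}(\GN-I)\Pi=\tO(r)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:div}}

Take $h=0$, so that $\ell=\epsilon$. By Lemma~\ref{lem:coef}(c), $\epsilon\sqrt k\,\bN(x)=\sqrt k\,\xi+o(1)$. Linearizing $\mathcal F$ gives
\[
 \xi=c_\eta\sum_i\tilde w_i\frac{S_1-\bar S_1}{\bar S_0}(p_i)+\tO(k^{-1}+\epsilon k^{-1/2}).
\]
The normalizing sum of the weights, divided by $k$, tends to a positive constant in probability. In the numerator, divided by $k$, replace the sum over $i$ by the integral against the intensity. The error is a double integral against the compensated Poisson process. It has no diagonal term, since $v(p,p)=0$, and its second moment is $O(k^{-2})$.

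What remains is a centred linear statistic of the sample. In tangent coordinates its kernel tends to a nonzero multiple of the convolution of $v\eta(|v|)$ with a Gaussian. This function is not zero. The central limit theorem for Poisson linear statistics concludes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof Outline} In each torus model we add to $\theta$ a small corrector whose mean increment cancels that caused by $\xi/\ell$. We glue the corrected coordinates into a modified projection $\hat\pi$, and compare $\hat\pi(\X)$ with $Y$ by Gronwall's inequality. Until Section~\ref{sec:small} we assume that $h\ge N^{-A}$, for an arbitrary fixed $A$. Put $\delta=h/\ell^2\in(0,1]$.

\subsection{A Parametrix}

At the point $\Phi(p)+\Pi^\perp\nu$, implicit differentiation gives
\[
 D\theta=\bigl(D\Phi^\top D\Phi-\Pi^\perp\nu\cdot D^2\Phi\bigr)^{-1}D\Phi^\top,\qquad D\nu=I-D\Phi\,D\theta .
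\]
These expressions are smooth in $p=\ell y$ and holomorphic in small $\nu\in\mathbb C^{n'}$. Define the following functions of $(y,\nu)$:
\[
 a=D\theta\,\Pi\,D\theta^\top,\qquad \alpha=D\theta\,\zeta\,D\theta^\top,\qquad \beta=D\theta\,\xi,\qquad \gamma=D\nu\,\xi .
\]
The matrix $a$ is deterministic, $C\ell$-Lipschitz in $y$, and within $O(\varrho)$ of a uniformly positive real matrix. The fields $\beta$ and $\gamma$ inherit properties (a) and (b) of $\xi$. The field $\alpha$ inherits those of $\zeta$. We suppress $\nu$ in the notation.

Let $\mathfrak p_M$ be the periodized centred Gaussian density with covariance $M$, continued analytically to complex parameters. With $J=\lceil1/h\rceil$, define
\[
 \bar Q(y,dz)=\mathfrak p_{\delta a(y)}(z-y)\,dz,\qquad
 G(y,dz)=\delta\sum_{j=1}^J\mathfrak p_{j\delta a(z)}(z-y)\,dz .
\]
The semigroup property gives
\begin{equation}\label{eq:par}
 \delta^{-1}(\bar Q-I)(G+\delta I)=-I+E,
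\end{equation}
where $E$ has density
\[
 \mathfrak p_{(J+1)\delta a(z)}+\sum_{j=0}^J\bigl(\mathfrak p_{j\delta a(z)+\delta a(y)}-\mathfrak p_{(j+1)\delta a(z)}\bigr).
\]
For $s\le3\ell^{-2}$ we have $|\nabla^i\mathfrak p_{sa}(w)|\le Cs^{-(d+i)/2}e^{-c|w|^2/s}$. The same bound holds after differentiating in $a$. Summing over $j$, and using $\log(1/\delta)\le A\log N$, we get for $i=0,1,2$
\[
 [\nabla_y^iG]\preceq g_{d-2+i},\qquad [\nabla_y^i(G^o-G)]\preceq\omega_og_{d-2+i},\qquad [E]\preceq\ell g_{d-1}.
\]
Note that $(\nabla^iG)^o=(-1)^i\nabla^i(G^o)$ and $\ell g_{s-1}\le\min(Cg_s,\omega_og_s)$. Hence, componentwise,
\begin{equation}\label{eq:norms}
 \|I\|_0+\|\nabla^2G\|_0+\|\nabla G\|_1+\|\ell G\|_1\preceq1 .
\end{equation}

\subsection{The Corrector}

Let $Q_t(y,\cdot)$ be the Gaussian kernel with mean $y+t\delta\beta(y)$ and covariance $\delta(a+t\alpha)(y)$. Put $Q=Q_1$ and $\widetilde Q=\int_0^1Q_t\,dt$. Differentiating in $t$ gives
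\begin{equation}\label{eq:interp}
 \delta^{-1}(Q-\bar Q)u=\beta\cdot\widetilde Q\nabla u+\tfrac12\alpha:\widetilde Q\nabla^2u .
\end{equation}
On functions of $(y,\nu)$ define
\begin{equation}\label{eq:R}
 \mathcal R\phi=(Q-\bar Q)\phi+\tfrac12\alpha:\widetilde Q\nabla^2G\phi+\beta\cdot\widetilde Q\nabla G\phi+\gamma\cdot\nabla_\nu(\ell G\phi).
\end{equation}
In this definition we cut off $Q-\bar Q$ and $\widetilde Q$ at distance $\log N$. The mass removed is at most $e^{-c\log^2N}$, which is negligible below.

Fix $\nu$, and let $\Lambda$ be a large power of $\log N$. Then $Q-\bar Q$ and the components of $\alpha\widetilde Q$ are vertices of parity $0$. The components of $\beta\widetilde Q$, and multiplication by those of $\beta$ and $\gamma$, are vertices of parity $1$. All have size $\tO(\sigma)$. Indeed, in total variation the Gaussian kernel is a smooth function of $(\sqrt\delta\beta,\alpha,a)$, uniformly in $\delta$. The kernel $Q-\bar Q$ vanishes at $\beta=\alpha=0$, so its derivative in $a$ is $\tO(\sigma)$. The two vertex conditions now follow from Lemma~\ref{lem:coef}(a) and (b), since the exceptional event in (b) has probability less than $\ell$.

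Let $m=\lceil\log N\rceil$, and set
\[
 \phi=\sum_{j<m}\mathcal R^j\beta,\qquad u=G\phi,\qquad\text{so that}\quad \mathcal R\phi-\phi=\mathcal R^m\beta-\beta .
\]

\begin{lemma}\label{lem:corr}
W.o.p., for all $y$, all $|\nu|\le3\varrho$ and $i\le2$,
\[
 \bigl|\nabla_\nu^i(\phi,\ \ell u,\ \nabla_yu,\ \nabla_y^2u)\bigr|\preceq\sigma,\qquad |E\phi|+|\mathcal R^m\beta|\preceq\ell\sigma .
\]
Moreover $\phi$ is $N^C\delta^{-1/2}$-Lipschitz, with $C$ independent of $A$ for large $N$.
\end{lemma}
\begin{proof}
Let $K_0$ be a component of $I$, $\ell G$, $\nabla G$, $\nabla^2G$ or $E/\ell$. Then $[K_0]\preceq g_{d-1}$. Fix $y$, a complex $\nu$ with $|\nu|\le4\varrho$, and $j\le m$. In $K_0\mathcal R^j\beta(y,\nu)$, express each $\nabla_\nu$ by Cauchy's formula on circles of radius $\varrho/m$. The result is a superposition of chains with $j+1$ vertices, of total weight at most $(Cm/\varrho)^j$. In each chain, every factor is evaluated at a fixed value of $\nu$, of norm at most $5\varrho$.

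By \eqref{eq:norms} and \eqref{eq:R}, each vertex other than the last is followed by a kernel of matching parity. The last vertex has parity $1$. Proposition~\ref{prop:chain} with $q=\lceil\log^4N\rceil$, followed by Minkowski's and Markov's inequalities, gives
\begin{equation}\label{eq:iter}
 |K_0\mathcal R^j\beta(y,\nu)|\le\bigl((\log N)^C\sigma\bigr)^{j+1}
\end{equation}
outside an event of probability $e^{-\log^4N}$.

On the event in Lemma~\ref{lem:coef}(b), crude bounds on each factor show that the left side is $N^{Cm}$-Lipschitz in $(y,\nu)$. A union bound over a net of mesh $e^{-\log^3N}$ then gives \eqref{eq:iter} w.o.p.\ for all $y$, $\nu$ and $j$. For $C_0$ large, $(\log N)^C\sigma\le e^{-1}$. We sum over $j$, use $e^{-m}\le\ell$ for the term $\mathcal R^m\beta$, and use Cauchy's estimates for the derivatives in $\nu$.

For the last claim, write $\phi=\beta+\mathcal R\sum_{j<m-1}\mathcal R^j\beta$. The first three vertices in \eqref{eq:R} are $N^C\delta^{-1/2}$-Lipschitz in $y$ in total variation, and they act on functions bounded by \eqref{eq:iter}. The fourth term is a product of bounded $N^C$-Lipschitz functions.
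\end{proof}

\subsection{One Step of the Scheme}

Fix a sample for which Lemmas~\ref{lem:coef} and~\ref{lem:corr} hold in every model. From now on $\E$ refers to the driving noise. Let $x\in\mathcal N\cap U$, and let
\[
 x'=x+h(\bN+\GN F)(x)+\sqrt h\,\GN^{1/2}(x)Z,
\]
where $Z$ is a standard Gaussian vector. By \eqref{eq:coef}, $h|\bN|\preceq\sqrt h\,r$. The event $|Z|>\log N$ has probability smaller than any power of $N$. We discard it in the local computations. Then $x'$ lies within $2\varrho$ of $\M$, and its coordinates are
\begin{equation}\label{eq:step}
\begin{aligned}
 y'&=y+\delta\beta+\sqrt\delta\,D\theta\,\GN^{1/2}Z+\tO(\ell\delta),\\
 \nu'&=\nu+\ell\delta\gamma+\ell\sqrt\delta\,D\nu\,\GN^{1/2}Z+\tO(\ell^2\delta).
\end{aligned}
\end{equation}
Also $D\theta\,\GN D\theta^\top=a+\alpha+\tO(\ell)$. We claim that
\begin{align}
 \E u(y',\nu')&=Qu+\ell\delta\,\gamma\cdot\nabla_\nu u+\tO(\ell\delta\sigma),\label{eq:Eu}\\
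 \E\phi(y',\nu')&=Q\phi+\tO(\ell\sigma),\label{eq:Ephi}
\end{align}
with the right sides evaluated at $(y,\nu)$.

By Lemma~\ref{lem:corr} and Taylor's formula,
\[
 u(y',\nu')=u(y',\nu)+(\nu'-\nu)\cdot\nabla_\nu u(y,\nu)+\tO(\ell\delta\sigma).
\]
Dropping the remainders in \eqref{eq:step} costs $\tO(\ell\delta\sigma)$. Changing the covariance of $y'$ by $\tO(\ell\delta)$ has the same cost, since $|\nabla_y^2u|\preceq\sigma$. This proves \eqref{eq:Eu}.

In \eqref{eq:Ephi}, replacing $\nu'$ by $\nu$ costs $\tO(\ell\sigma)$. It remains to show that the law of $y'$ is within $\tO(\ell)$ of $Q(y,\cdot)$ in total variation. The matrix $M=D\theta\,\GN^{1/2}$ has a bounded right inverse. Since $\theta$ is smooth, we can write
\[
 y'=y+\delta\beta+\sqrt\delta\,M(Z+\psi(Z)),\qquad \|\psi\|_{C^1(|Z|\le\log N)}\preceq\sqrt h .
\]
By the change of variables formula, $Z\mapsto Z+\psi(Z)$ changes the Gaussian law by $\tO(\ell)$ in total variation. Replacing $MM^\top$ by $a+\alpha$ costs the same. This proves \eqref{eq:Ephi}.

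Define the corrected coordinates
\[
 \hat\theta=\theta+\ell(u+\delta\phi).
\]
By \eqref{eq:par}, \eqref{eq:interp}, \eqref{eq:Eu} and \eqref{eq:Ephi}, the mean increment of $\ell(u+\delta\phi)$ is
\[
 \ell\delta\bigl(-\phi+E\phi+\mathcal R\phi+\tO(\ell\sigma)\bigr)=-\ell\delta\beta+\tO(h\sigma).
\]
Put $\mathsf e=r+|\nu(x)|$. By Taylor's formula and Lemma~\ref{lem:coef}(c), the mean increment of $\theta$ is
\[
 hD\theta(\bN+\GN F)+\tfrac h2D^2\theta:\GN+\tO(hr)=\ell\delta\beta+hL\theta(\pi(x))+\tO(h\mathsf e).
\]
The two terms $\ell\delta\beta$, which carry the divergent drift, cancel. Using Lemma~\ref{lem:corr} once more for the increment itself, we obtain $|\hat\theta-\theta|\preceq r$ and
\begin{equation}\label{eq:theta}
\begin{aligned}
 \E[\hat\theta(x')-\hat\theta(x)]&=hL\theta(\pi(x))+\tO(h\mathsf e),\\
 \hat\theta(x')-\hat\theta(x)&=\sqrt h\,D\theta(\pi(x))\Pi Z+\tO(\sqrt h\,\mathsf e).
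\end{aligned}
\end{equation}

By a partition of unity, write $\mathrm{id}_\M=\sum_Uf_U$, where $f_U:\M\to\R^n$ is smooth and compactly supported in $U$. Put
\[
 \hat\pi=\sum_Uf_U\circ\Phi_U\circ\hat\theta_U .
\]
Each term extends by zero outside $U$, because $\hat\theta_U-\theta_U$ is small. Extend $\hat\pi$ to a bounded function on $\R^n$ by a smooth cutoff between the distances $2\varrho$ and $3\varrho$ from $\M$. Second-order Taylor expansion and \eqref{eq:theta} give, for all $x\in\mathcal N$,
\begin{equation}\label{eq:pi}
\begin{gathered}
 |\hat\pi(x)-\pi(x)|\preceq r,\qquad
 \bigl|\E\hat\pi(x')-\hat\pi(x)-h(b+\Pi F)(\pi(x))\bigr|\preceq h\mathsf e,\\
 \E\bigl|\hat\pi(x')-\hat\pi(x)-\sqrt h\,\Pi Z\bigr|^2\preceq h\mathsf e^2 .
\end{gathered}
\end{equation}

\subsection{Distance to the Manifold and Conclusion}

We have $\nu^\top D\nu=\nu^\top$, $D\nu=\Pi^\perp+O(|\nu|)$ and $D^2\nu:\Pi=-H+O(|\nu|)$. By the first identity, the tangential part of $\bN$ does not contribute at first order to the increment of $|\nu|^2$. Taylor's formula and \eqref{eq:coef} give
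\[
 \nu\cdot\E(\nu'-\nu)=h\,\nu\cdot\bigl(\bN-\tfrac12H+\tO(r)+O(|\nu|)\bigr),\qquad
 \E|\nu'-\nu|^2\le h\bigl(C|\nu|^2+\tO(r^2)\bigr).
\]
Since $\nu$ is normal, \eqref{eq:coef} yields, for $x\in\mathcal N$ and some $\tilde r=(\log N)^Cr$,
\begin{equation}\label{eq:normal}
 \E\dist(x',\M)^2\le\dist(x,\M)^2+Ch\bigl(\dist(x,\M)^2+\tilde r^2\bigr).
\end{equation}
Let $\mathsf d_j=\dist(\X_{jh},\M)$. Stop at the first $j$ with $\mathsf d_j>\varrho$, or at $\lceil T/h\rceil$ if that comes first. The stopped process $(1+Ch)^{-j}(\mathsf d_j^2+\tilde r^2)$ is a supermartingale. So for the stopped sequence,
\[
 \E\mathsf d_j^2\le C\tilde r^2,\qquad \mathbb P\bigl(\max_j\mathsf d_j\ge s\bigr)\le C\tilde r^2/s^2 .
\]
In particular $\E\max_j\mathsf d_j\preceq r$, and the probability of leaving $\mathcal N$ is $\tO(r^2)$.

Let $D_j=\hat\pi(\X_{jh})-Y_{jh}$, so that $|D_0|\preceq r$. An increment of $Y$ differs from its Euler step by $O(h)$ in conditional $L^2$ norm and by $O(h^{3/2})$ in conditional mean. The coefficients of \eqref{eq:Y} are Lipschitz on $\M$. Before the stopping time, \eqref{eq:pi} therefore gives the conditional bounds
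\begin{align*}
 |\E_j(D_{j+1}-D_j)|&\le h\bigl(C|D_j|+\tO(r+\mathsf d_j)\bigr),\\
 \E_j|D_{j+1}-D_j|^2&\le h\bigl(C|D_j|^2+\tO(r^2+\mathsf d_j^2)\bigr).
\end{align*}
The constants multiplying $D_j$ contain no logarithm. Doob's inequality and the discrete Gronwall lemma give $\E\max_j|D_j|^2\preceq r^2$ for the stopped sequence. Inside $\mathcal N$ we have $|\X_{jh}-Y_{jh}|\le|D_j|+\mathsf d_j+\tO(r)$. The expected maximal oscillation of $Y$ within a step is $\tO(\sqrt h)$. This proves the theorem for $h\ge N^{-A}$.

\subsection{Small Steps and the SDE}\label{sec:small}

Let $0\le h<N^{-A}$. Choose $h_0\in[N^{-A},2N^{-A}]$, a multiple of $h$ if $h>0$, and construct $\hat\pi$ for the step $h_0$. For $A\ge2$, both steps have $\ell=\epsilon$ and comparable values of $r$. In this subsection the exponents $C$ do not depend on $A$.

The coefficients of \eqref{eq:SDE} are bounded by $N^C$ and are $N^C$-Lipschitz on $\R^n$. So over a time $h_0$ the process makes one Euler step of size $h_0$, plus a remainder $\mathsf R$ with
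\[
 \E|\mathsf R|^2\le N^Ch_0^2,\qquad |\E\mathsf R|\le N^Ch_0^{3/2}.
\]
By Lemma~\ref{lem:corr}, $\hat\pi$ is the sum of two functions. The first, obtained by omitting $\delta\phi$ from $\hat\theta$, has $C^2$ norm at most $N^C$. The second is $N^C\sqrt{h_0}$-Lipschitz. Hence $\mathsf R$ changes the expectations in \eqref{eq:pi} and \eqref{eq:normal} by at most $N^Ch_0^{3/2}$. Fix $A$ so large that this is below $h_0r^2$. The preceding argument then applies on the grid $h_0\mathbb N$. The expected maximal oscillation of $\X$ between grid times is at most $N^C\sqrt{h_0}\le r$. \qed

\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

\paragraph{Proof Outline} On the segment the IMD is a one-dimensional diffusion in a random potential. We show that the third-order term of this potential in the sampling noise does not vanish. The potential then looks like a Brownian motion of large amplitude, and its barriers cannot be crossed by time $T$.

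\subsection{Setup}

Place $x_0$ at the origin and the segment on the first axis. Put $y=x^1/\epsilon$ and $k=N\epsilon$. The segment has mass at most $1/2$. So the law of the samples in it has a bounded density with respect to the corresponding Poisson law. We may therefore use a Poisson process $\{y_i\}$ of intensity $k$ on $\R$. Let $\lambda=k^{-1}\sum_i\delta_{y_i}$, let $\mathfrak g$ be the standard Gaussian density, and set
\[
 S_j(y)=\int\eta(|z-y|)(z-y)^j\lambda(dz),\qquad
 f=2\,\frac{\mathfrak g*(\lambda S_1/S_0)}{\mathfrak g*(\lambda S_2/S_0)} .
\]
For samples on the segment, the coordinate $x^2$ cancels from the normalized weights. So in a fixed small ball around $x_0$, w.o.p., the generator is
\[
 \epsilon^{-2}\kappa(y)\,(\partial_y^2+f\partial_y),\qquad 0\le\kappa\le C,
\]
up to errors $e^{-c/\epsilon^2}$ in its coefficients. In particular the second coordinate stays negligible until the process leaves this ball.

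Define $\tilde f$ by cutting off $\mathfrak g$ at radius $\log N$, and by setting the ratio to zero if it is undefined or exceeds one in absolute value. W.o.p., $|f-\tilde f|\le e^{-c\log^2N}$ on $|y|\le1/\epsilon$. The field $\tilde f$ is stationary and has range of dependence at most $3\log N$. It is centred, by reflection symmetry. With $\mathsf v=\int\E[\tilde f(0)\tilde f(y)]\,dy$, we have
\begin{equation}\label{eq:var}
 \operatorname{Var}\int_0^l\tilde f=\mathsf vl+O(\log^2N).
\end{equation}

\subsection{The Potential Does Not Vanish}

We claim that $\mathsf v\ge ck^{-3}$. Let $D_z$ denote the change in a functional when a point is added at $z$. The Fock space identity \cite{LP} states that every square-integrable functional $\Psi$ of the process satisfies
\[
 \operatorname{Var}\Psi=\sum_{j\ge1}\frac{k^j}{j!}\int(\E D_{z_1}\cdots D_{z_j}\Psi)^2\,dz_1\cdots dz_j .
\]
Apply this to $\int_0^l\tilde f$, keep the term $j=3$, and let $l\to\infty$. We get
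\[
 k^3\mathsf v\ge\frac16\iint\Xi_N^2,\qquad \Xi_N(z,z')=k^3\int\E D_0D_zD_{z'}\tilde f(y)\,dy .
\]
W.o.p., every subinterval of $[-C\log N,C\log N]$ of length at most one has $\lambda$-mass within $k^{-1/4}$ of its length. On this event $k^3D_0D_zD_{z'}\tilde f(y)$ is an average of third derivatives of the ratio with respect to $\lambda$. These are bounded by $Ce^{-cy^2}$, and converge to their values at Lebesgue measure. The exceptional event contributes $o(1)$. Thus $\Xi_N\to\Xi$ pointwise, where $\Xi(z,z')$ is the integral over $y$ of the third derivative of $f(y)$ at Lebesgue measure in the directions $\delta_0,\delta_z,\delta_{z'}$. By Fatou's lemma it suffices to show that $\Xi\ne0$.

The Fourier transform of $\Xi$ is the third derivative of $f(0)$ in the directions $e^{it_1z},e^{it_2z},e^{it_3z}$, with $t_1+t_2+t_3=0$. Take $(t_1,t_2,t_3)=(t,t,-2t)$, with $t\in\frac\pi2+2\pi\mathbb Z$ large. A term in which the three derivatives do not all fall on the same convolution contains $\hat{\mathfrak g}$ at a nonzero frequency, so it is $O(e^{-ct^2})$. At Lebesgue measure the numerator of $f$ is zero and the denominator is $1/6$. Hence only the term with all three derivatives on the numerator remains.

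For $\lambda=1+w$, the cubic part of $\lambda S_1/S_0$ is $S_1\,(\eta*w)(\eta*w-w)$. With $\hat\eta(t)=2(1-\cos t)/t^2$, the remaining term is therefore a fixed nonzero multiple of
\[
 \sum_{(a,b,c)}\hat\eta'(t_a)\,\hat\eta(t_b)\,(\hat\eta(t_c)-1),
\]
summed over the permutations of $(1,2,3)$. We have $\hat\eta(t)=2t^{-2}$, $\hat\eta(-2t)=t^{-2}$, $\hat\eta'(t)=2t^{-2}+O(t^{-3})$ and $\hat\eta'(-2t)=O(t^{-3})$. The sum equals $-12t^{-4}+O(t^{-5})$. This proves the claim.

\subsection{Barriers}

Since $k\le N^{1/20}$, we have $\mathsf v/\epsilon\ge cN^{4/5}$ and $\mathsf vN^{1/4}\ge cN^{1/10}$. Split the line into blocks of length $N^{1/4}$, separated by gaps of length $3\log N$. The integrals of $\tilde f$ over the blocks are independent and bounded by $N^{1/4}=o(\sqrt{\mathsf v/\epsilon})$. By \eqref{eq:var} the gaps contribute a negligible variance. Lindeberg's theorem shows that
\[
 s\mapsto(\mathsf v/\epsilon)^{-1/2}\int_0^{s/\epsilon}\tilde f
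\]
converges in finite-dimensional distributions to a two-sided Brownian motion. This limit takes negative values arbitrarily close to zero on both sides. So for each small $s>0$, with probability tending to one, there are points
\[
 -s/\epsilon<y_-<0<y_+<s/\epsilon\qquad\text{with}\qquad \int_0^{y_\pm}f\le-N^{1/3}.
\]

Let $\mathfrak s(y)=\int_0^y\exp(-\int_0^zf)\,dz$. Since $|f|\le2$, we have $\mathfrak s'\le C(1+|\mathfrak s|)$ and $|\mathfrak s(y_\pm)|\ge ce^{N^{1/3}}$. The function $\psi=(1+\mathfrak s^2)^{1/2}$ satisfies
\[
 \psi''+f\psi'=(\mathfrak s')^2(1+\mathfrak s^2)^{-3/2}\le C .
\]
Its first two derivatives are at most $e^{C/\epsilon}$, so the errors $e^{-c/\epsilon^2}$ in the generator are negligible. By It\^o's formula, the probability of reaching $y_-$ or $y_+$ before time $T$, while inside the ball, is at most
\[
 C(1+T\epsilon^{-2})e^{-N^{1/3}}\to0 .
\]
Since $s$ is arbitrary, the theorem follows. \qed

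\end{document}
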